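# Cost-Driven Representation Learning for Linear Quadratic Gaussian Control with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a controller must remember to control a partially observable system, and whether it can learn what to remember from costs. For finite-horizon time-varying Linear Quadratic Gaussian (LQG) control, stable or not, we show that one semidefinite program governs the tradeoff between memory and cost. Its value gives a lower bound on the suboptimality of every linear policy of dimension $k$, and of every nonlinear recurrent policy that retains $k/2$ nats. A linear policy of dimension $2k$, computable in polynomial time, attains this bound up to a factor that depends only on the gains of the Kalman filter and the optimal regulator. The factor does not otherwise depend on the horizon or on any dimension. When the total suboptimality exceeds a constant, the dimension has an explicit additive term that pays for closed-loop stability. For stable systems, we obtain the same guarantee from finitely many episodes, supervised only by their total costs, without controllability or observability assumptions. The key step is a way to open the feedback loop around an arbitrary policy without increasing its memory.

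## 1 Introduction

An agent that acts from camera images sees far more than it can remember. Latent-model methods therefore summarize the past in a small state that is updated recursively (Hafner et al., 2019). Since this state cannot describe the whole scene, the training signal decides what is kept. This is the main argument for supervising representations with costs instead of reconstructing observations (Schrittwieser et al., 2020; Zhang et al., 2021).

Tian et al. (2022, 2026) proved that cost-driven representation learning solves LQG control. Their guarantees do not yet involve compression. They assume that every state direction is controllable and visible in the cost, and their latent state has the dimension of the true state. Their representation also reads a stored history, and they name the lack of a recursive filter as a major limitation. When the latent state is much smaller than the true state, the natural benchmark is the best recurrent policy with the same memory.

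This benchmark is difficult even when the system is known. Among linear policies it is the fixed-order LQG problem, which is nonconvex. Its classical theory provides stationarity conditions (Hyland and Bernstein, 1984) and error bounds for reduced controllers (Anderson and Liu, 1989; McFarlane et al., 1990), but no approximation ratio for the cost. Approximation ratios for structured matrices (Amsel et al., 2025) do not involve feedback.

Nonlinear policies add a second difficulty, because they can outperform linear ones once recall is imperfect (Witsenhausen, 1968). Rate-cost theory limits the communication from the sensor but leaves the controller's memory unlimited (Tanaka et al., 2018; Kostina and Hassibi, 2019). Fox and Tishby (2016) limit the information in memory. They restrict attention to linear Gaussian controllers, leave the comparison with nonlinear ones open, and report suboptimal fixed points of their algorithm. Kutay et al. (2026) study memory limits in finite partially observable Markov decision processes.

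We therefore ask:

> *What is the best cost attainable in LQG control with a given memory, and can a cost-driven method attain it?*

We answer both parts up to constant factors and an additive stability term in the memory (Theorems 1 and 2). To our knowledge, this is the first polynomial-time approximation guarantee for fixed-order LQG control, and the first general comparison of linear policies with all nonlinear policies of limited memory.

**Challenges & Our techniques.** The main obstacle to a lower bound is that the plant is itself a memory. A policy can write into it through the input and read the result later. Observations are also correlated in time, and they are not Gaussian under a nonlinear policy. We condition on a noisy linear measurement of the whole trajectory, chosen to cancel the plant's coupling between time steps. The policy's state then separates the past from the future, and it carries no more information than before. A transport argument turns the conditioned loop into an open-loop system driven by white Gaussian noise.

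For the upper bound, approximating the optimal policy as a map from observations to inputs does not work, because this map can be unstable. We approximate an orthonormal basis of its trajectories instead. The error must be small in Frobenius norm, which controls the cost, and in operator norm, which controls stability. One rounding lemma handles both.

**Implications.** In well-conditioned LQG problems, once the budget covers the stability term, no recurrent architecture with $b$ bits of state beats a linear filter of dimension $O(b)$ by more than a constant factor. The useful supervision is the correlation between cost and action. Predicting the cost itself can spend the whole budget on distractors (§3.1).

**Notation.** A sequence of vectors is identified with its concatenation, and $v_{<t}$ and $v_{\ge t}$ denote its parts. Blocks of matrices are indexed in the same way. A matrix is *causal* if it is block lower triangular in time. *Triangular* means lower triangular entrywise, with positive diagonal. Projectors are orthogonal. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_P^2=v^\top Pv$. Mutual information $\mathsf I$ and relative entropy $\mathsf{KL}$ are in nats.

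## 2 Problem setup

For $0\le t<T$, consider

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$

with $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians with covariances $\Sigma_0\succeq0$, $\Sigma_{w_t}\succeq0$ and $\Sigma_{v_t}\succ0$. The total cost of an episode is

$$c=\sum_{t=0}^{T}\|x_t\|_{Q_t}^2+\sum_{t=0}^{T-1}\|u_t\|_{R_t}^2,\qquad Q_t\succeq0,\quad R_t\succ0 .$$

Let $s_t=[y_t;u_t]$, and let $h_t=[s_{<t};y_t]$ be the history. For a policy $\pi$, put $J(\pi)=\mathbb E^\pi[c]$ and $\Delta(\pi)=J(\pi)-J(\pi^*)$, where $\pi^*$ is optimal among all history-dependent policies.

A *recursive policy* has a state $z_t$ in a standard Borel space, with $z_0$ fixed, and draws

$$(u_t,z_{t+1})\sim\pi_t(\cdot\mid z_t,y_t)$$

from arbitrary Markov kernels. It is *linear of dimension $k$* if $z_t\in\mathbb R^k$, $z_0=0$, and $(u_t,z_{t+1})$ is a linear function of $(z_t,y_t)$. Let $a_t=(s_{<t},z_{<t})$ denote the past.

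**Definition 1 (Memory).** A recursive policy has *memory at most $k$* if it is linear of dimension at most $k$, or if $\mathsf I(a_t;z_t)\le k/2$ in closed loop for all $t<T$. Let $\Delta_k$ be the infimum of $\Delta(\pi)$ over all such policies.

Any policy with $b$ bits of state has memory at most $2b\ln2$. A recurrent network with $m$ hidden units in $[-1,1]$, each stored with fresh $\mathcal N(0,\sigma^2)$ noise, has memory at most $m\ln(1+\sigma^{-2})$. Computation within a step is unrestricted.

### 2.1 Trajectory model of finite-horizon time-varying LQG

Let $\hat x_t$ be the Kalman estimate of $x_t$ given $h_t$. Let $P_t$ and $K_t$ be the Riccati matrices and gains of the linear quadratic regulator (LQR), so that $\pi^*$ plays $K_t\hat x_t$. Let $\xi_t$ be the innovation of $y_t$, whitened by the triangular Cholesky factor of its covariance. Define the weighted action error

$$e_t=(R_t+B_t^\top P_{t+1}B_t)^{1/2}(u_t-K_t\hat x_t).$$

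Under every policy, $\xi_t$ is standard Gaussian and independent of everything that precedes $y_t$. Completing squares gives, for every policy of finite cost (Åström, 1970),

$$\Delta(\pi)=\mathbb E^\pi\|e\|^2. \tag{2.1}$$

Both signals are causal linear functions of the trajectory: $\xi=\Omega_1s$ and $e=\Omega_2s$. The matrix $\Omega=[\Omega_1;\Omega_2]$ is invertible, since $y_0,u_0,y_1,\dots$ can be recovered in order from $(\xi,e)$.

**Assumption 1 (Bounded gains).** We have $\|\Omega\|_2\le\kappa$ and $\|\Omega^{-1}\|_2\le\kappa$.

Every problem satisfies this assumption for some $\kappa\ge1$. The Kalman filter realizes $\Omega$, and the LQR closed loop realizes $\Omega^{-1}$. Hence $\kappa=O(1)$ when both are uniformly exponentially stable and their coefficients and weights are bounded. The plant itself may be unstable.

For learning only, we use the stability and regularity conditions of Tian et al. (2022).

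**Assumption 2 (Stability and regularity).** The norms $\|A_{t-1}\cdots A_\tau\|_2$ decay exponentially in $t-\tau$, with fixed constants. The matrices $B_t,C_t,Q_t,R_t,R_t^{-1},\Sigma_0,\Sigma_{w_t},\Sigma_{v_t},\Sigma_{v_t}^{-1}$ have $O(1)$ operator norms.

**Proposition 1.** *Assumption 2 implies Assumption 1 with $\kappa=O(1)$, independently of $T$ and of all dimensions.*

*Proof.* We have $y=\Gamma\xi+Gu$, where $G$ is the input-output matrix and $\Gamma\Gamma^\top$ is the covariance of $y$ under zero input. By Assumption 2, the norms of $G,\Gamma,\Gamma^{-1}$ are $O(1)$, so $\|\xi\|=O(\|s\|)$. Comparison with zero control gives $\|P_t\|_2=O(1)$, and hence $\|K_t\|_2=O(1)$.

The filter satisfies $\hat x_0=f_0$ and $\hat x_{t+1}=A_t\hat x_t+B_tu_t+f_{t+1}$, where $f_t$ is the regression of the zero-input state on $\xi_t$. That state has bounded covariance, so $\|f_t\|=O(\|\xi_t\|)$. Stability gives $\|\hat x\|=O(\|u\|+\|\xi\|)$. Thus $\|e\|=O(\|s\|)$.

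For the inverse, sum the Riccati identity

$$\|\hat x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2+\|A_t\hat x_t+B_tu_t\|_{P_{t+1}}^2=\|\hat x_t\|_{P_t}^2+\|e_t\|^2$$

over $t$ to obtain

$$\sum_t\|u_t\|_{R_t}^2\le\|e\|^2+\sum_t\big(\|\hat x_t\|_{P_t}^2-\|\hat x_t-f_t\|_{P_t}^2\big)\le\|e\|^2+O\big((\|u\|+\|\xi\|)\|\xi\|\big).$$

Hence $\|u\|=O(\|e\|+\|\xi\|)$, and the same bound holds for $y=\Gamma\xi+Gu$. ∎

The optimal trajectory is $\Phi\xi$, where $\Phi=\Omega^{-1}[I;0]$ is causal. Factor it uniquely as

$$\Phi=NU,\qquad N^\top N=I,\qquad U\text{ triangular}.$$

Then $N$ is causal, and

$$\Omega_1N=U^{-1},\qquad\Omega_2N=0,\qquad\|U\|_2\le\kappa. \tag{2.2}$$

We call $N$ the *generator* of $\pi^*$. It is the finite-horizon form of a normalized right coprime factorization.

The generator can be computed from the policy alone. Take the matrix that maps an observation sequence $y$ to the trajectory $s$ that the policy produces from it, and orthonormalize its columns from last to first. The result is $N$, because this matrix differs from $\Phi$ by the triangular factor $\xi\mapsto y$. The same construction defines the generator of any policy that is linear in the history.

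## 3 Methodology: Cost-driven memory learning

Algorithm 1 first learns a history-based policy from costs. It then calls Algorithm 2 to compress the generator of that policy into a recursion.

**Algorithm 1: Cost-driven memory learning**

1. **Input:** sample size $n$, memory budget $k$, integer $r\ge k$, gain bound $\kappa$.
2. Collect $n$ episodes with $u\sim\mathcal N(0,I)$, recording $s^{(i)}$ and the total cost $c^{(i)}$.
3. Compute
$$\tilde\Lambda=\frac1{2n}\sum_ic^{(i)}\big(u^{(i)}u^{(i)\top}-I\big),\qquad \tilde M_t\in\arg\min_M\sum_i\Big\|Mh_t^{(i)}-\tfrac12c^{(i)}u^{(i)}_{\ge t}\Big\|^2 .$$
4. Let $\tilde\Pi_t$ be the first $d_u$ rows of $-(\tilde\Lambda_{\ge t,\ge t})^{-1}\tilde M_t$. Let $\tilde N$ be the generator of the policy $u_t=\tilde\Pi_th_t$.
5. **Return** the output of Algorithm 2 on $\tilde N$.

### 3.1 Learning the recursive state representation

**The memory program.** Think of $N$ as driven by white noise $g$. Let $E_t$ be the covariance of the part of $g_{<t}$ that has been forgotten by time $t$. Forgetting is irreversible, and the amount retained is limited. This suggests the semidefinite program

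$$D_k(N)=\min\ \sum_{t=1}^{T-1}\operatorname{tr}\big(N_{t,<t}E_tN_{t,<t}^\top\big)\quad\text{subject to}\quad\operatorname{diag}(E_{t-1},0)\preceq E_t\preceq I,\quad\operatorname{tr}(I-E_t)\le k. \tag{3.1}$$

Here $E_t$ is symmetric of size $td_y$, and $E_0$ is empty. We write $D_k=D_k(N)$.

Call a sequence $(Y_t)$ of these sizes a *chain* if $\operatorname{diag}(Y_{t-1},0)\preceq Y_t$ for all $t\ge1$. The procedure Round, given in Lemma 3, replaces a chain by a chain of projectors below it.

**From projectors to a policy.** Let $(F_t)$ be a chain of projectors, and let the columns of $V_t$ be an orthonormal basis of $\ker F_t$. Superscripts $y$ and $u$ select the observation and input rows of $\tilde N$. The blocks $\tilde N^y_{t,t}$ are triangular, so we can define the linear policy

$$\begin{aligned}
g_t&=(\tilde N^y_{t,t})^{-1}\big(y_t-\tilde N^y_{t,<t}V_tz_t\big),\\
u_t&=\tilde N^u_{t,<t}V_tz_t+\tilde N^u_{t,t}\,g_t,\\
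z_{t+1}&=V_{t+1}^\top[V_tz_t;\,g_t].
\end{aligned} \tag{3.2}$$

Its dimension is $\max_t\operatorname{rank}(I-F_t)$, and the matrix products are computed in advance. The chain property gives $V_{t+1}^\top\operatorname{diag}(F_t,0)=0$, so $z_t=V_t^\top g_{<t}$ by induction. Every trajectory of the policy therefore satisfies $s=\hat Ng$, where $\hat N$ is causal with

$$\hat N_{t,<t}=\tilde N_{t,<t}(I-F_t),\qquad\hat N_{t,t}=\tilde N_{t,t}. \tag{3.3}$$

**Algorithm 2: Compression of a generator**

1. **Input:** generator $\tilde N$ and $k,r,\kappa$. Set $\rho=\frac{r+1}{r+1-k}$ and $\tilde H_t=\tilde N_{\ge t,<t}$.
2. Solve (3.1) for $\tilde N$, and let $(F_t^{(1)})=\text{Round}\big((\rho E_t)_t\big)$.
3. For $\gamma=1,\frac12,\frac14,\dots$:
   - Let $(F_t^{(2)})=\text{Round}\big((2(I+\gamma^{-2}\tilde H_t^\top\tilde H_t)^{-1})_t\big)$.
   - Let $F_t$ project onto the intersection of the ranges of $F_t^{(1)}$ and $F_t^{(2)}$.
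   - Form $\hat N$ by (3.3), and stop if $\|\tilde N-\hat N\|_2\le3/(8\kappa^2)$.
4. **Return** the policy (3.2).

The computation consists of one semidefinite program and polynomially many matrix factorizations, all of polynomial size. We state the results for an exact solution of (3.1). A feasible approximate solution adds its optimization error to $D_k(\tilde N)$.

**Why correlate costs with actions?** Take $T=2$, $A_t=I$, $\Sigma_0=\operatorname{diag}(2I_r,1)$, no process noise, and identity costs and sensor noise. Let $C_0=I$, $C_1=\operatorname{diag}(I_r,0)$ and $B_0=0$, and let $u_1$ act on the last coordinate only. The first $r$ coordinates are distractors. They nevertheless span the leading $r$ directions of $y_0$, both for predicting observations and for predicting costs. A policy that remembers only these directions has $\Delta\ge1/4$, whereas $\Delta_1=0$. The regression matrices in Algorithm 1 vanish on the distractors in population.

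**Why a second chain?** Over a long horizon, $D_k$ can be large even when the error per step is small. The error may then concentrate in a few directions and destabilize the loop. The second chain retains these directions.

To count them, let $H_t=N_{\ge t,<t}$, and let $\ell\in\{1,2,4,\dots\}$ be the smallest value such that

$$\sum_{j\ge\ell}\max_t\|N_{t,<t-j}\|_2\le\frac1{8\kappa^2}.$$

We always have $\ell<2T$, and $\ell$ is bounded independently of $T$ if the rows of $N$ decay at a fixed exponential rate. Define the *stability order* $k_0$ by

$$\gamma_0=\frac1{32\kappa^2\log_2(2\ell)},\qquad k_0=\max_t\#\{i:\sigma_i(H_t)>\gamma_0\}. \tag{3.4}$$

The threshold $\gamma_0$ does not shrink with the target accuracy. The algorithms do not need to know $\ell$ or $k_0$.

## 4 Theoretical guarantees and proofs

The first theorem describes the tradeoff between memory and cost. Throughout, $k\ge0$, $r\ge k$ is an integer, and $\rho=(r+1)/(r+1-k)$.

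**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) Every recursive policy with memory at most $k$, linear or not, satisfies*
$$\Delta(\pi)\ge\frac{D_k}{4\kappa^4}.$$

*(b) Algorithm 2, applied to $N$, returns a linear policy $\hat\pi$ of dimension $r'\le r+k_0$ with*
$$\Delta(\hat\pi)\le4\kappa^4\rho D_k\le16\kappa^8\rho\,\Delta_k .$$
*If $4\kappa^4\rho D_k\le1/2$, then $r'\le r$.*

*(c) For each $\eta\in(0,1]$, quantizing the state of $\hat\pi$ gives a deterministic policy with $O\big(r'\log(2\kappa Td_y/\eta)\big)$ bits of state and $\Delta\le8\kappa^4\rho D_k+\eta$.*

The second theorem attains this tradeoff when the system is unknown. Let $\bar c$ be the expected total cost under $u\sim\mathcal N(0,I)$. Assumption 2 gives $\bar c=O\big(T(d_u+\max_t\operatorname{tr}Q_t)\big)$.

**Theorem 2.** *Let Assumption 2 hold, and let $\kappa=O(1)$ satisfy Assumption 1. For $p\in(0,1)$, put*
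$$\varepsilon_n=\frac{T^3(d_y+d_u)^2(1+\bar c)^2\log^4\big(T(d_y+d_u)/p\big)}{n}.$$
*There is a constant $C$, depending only on $\kappa$ and the constants in Assumption 2, with the following property. If $C\varepsilon_n\log^2(4T)\le1$, then with probability at least $1-p$, Algorithm 1 returns a linear policy of dimension at most $r+k_0$ with*
$$\Delta(\hat\pi)\le\rho\,\big(32\kappa^8\Delta_k+C\varepsilon_n\big).$$
*If the right side is at most $1/2$, the dimension is at most $r$.*

Taking $r=\lceil 2k\rceil$ gives $\rho\le2$, so the learned filter is within a constant factor of every policy with memory $k$. The true dimension $d_x$ does not appear in $\varepsilon_n$.

Theorem 1 also determines the memory needed for a given accuracy. Let $k(\varepsilon)$ be the least integer $k$ with $D_k\le\varepsilon$. Let $\dim(\varepsilon)$ be the least dimension of a linear policy with $\Delta\le\varepsilon$, and let $\operatorname{bits}(\varepsilon)$ be the least number of state bits of any recursive policy with $\Delta\le\varepsilon$. For $\varepsilon\le1/2$, taking $r=2k$ gives

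$$k(4\kappa^4\varepsilon)\le\dim(\varepsilon)\le2\,k\Big(\frac{\varepsilon}{8\kappa^4}\Big),$$

$$\tfrac12\,k(4\kappa^4\varepsilon)\le\operatorname{bits}(\varepsilon)\le O\Big(\log\frac{\kappa Td_y}{\varepsilon}\Big)\,k\Big(\frac{\varepsilon}{32\kappa^4}\Big).$$

The factor $\log(1/\varepsilon)$ is needed even to store one Gaussian number. For larger suboptimality, the Appendix shows that the bound by $D_k$ in part (b) is false without an additive term in the dimension.

We now establish one proposition and the main lemmas, and then prove the two theorems.

### 4.1 Proposition on cumulative costs

The total cost has the form $c=c_0+2q^\top u+u^\top\Lambda u$. Here $\Lambda\succ0$ is deterministic, and $(c_0,q)$ depends only on the initial state and the process noise.

**Proposition 2.** *Under $u\sim\mathcal N(0,I)$, we have $\mathbb E[c(uu^\top-I)]=2\Lambda$ and $\mathbb E[c\,u_{\ge t}\mid h_t]=2M_th_t$ for a matrix $M_t$. Moreover, $K_t\hat x_t=\Pi_th_t$, where $\Pi_t$ consists of the first $d_u$ rows of $-(\Lambda_{\ge t,\ge t})^{-1}M_t$.*

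*Proof.* Define $M_th_t=\mathbb E[q_{\ge t}\mid h_t]+\Lambda_{\ge t,<t}u_{<t}$, which is linear in $h_t$ by joint Gaussianity. Since $u_{\ge t}$ is independent of $(h_t,c_0,q)$,

$$\mathbb E[c\mid h_t,\ u_{\ge t}=v]=\text{const}(h_t)+2v^\top M_th_t+v^\top\Lambda_{\ge t,\ge t}v .$$

The two moment formulas follow from the first four Gaussian moments, as in Gaussian smoothing (Nesterov and Spokoiny, 2017). Up to a term independent of $v$, the display also equals the cost of the noiseless system started at $\hat x_t$ with inputs $v$. Its unique minimizer therefore begins with the LQR action $K_t\hat x_t$. ∎

### 4.2 Opening the feedback loop

The next lemma is the core of the paper. It combines three known tools:

- the Hubbard–Stratonovich transformation, as used for spin systems by Bauerschmidt and Bodineau (2019);
- the argument that public discussion cannot increase mutual information (Maurer, 1993);
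- the inequality of Talagrand (1996), that the monotone coupling of a law $\mu$ on $\mathbb R$ with $\mathcal N(0,1)$ has mean squared distance at most $2\,\mathsf{KL}(\mu\,\|\,\mathcal N(0,1))$.

**Lemma 1 (Loop opening).** *Let $\pi$ be a recursive policy of finite cost. Its closed-loop probability space can be extended by a random vector $\theta$ and vectors $g_t\in\mathbb R^{d_y}$, each a function of $(\theta,z_t,y_t)$, such that:*

1. *given $(\theta,z_t)$, the pair $(s_t,z_{t+1})$ is independent of $a_t$;*
2. *$\mathsf I(a_t;z_t\mid\theta)\le\mathsf I(a_t;z_t)$;*
3. *$g$ is standard Gaussian and independent of $\theta$;*
4. *for some function $m$, we have $\mathbb E\|\kappa(s-m(\theta))-Ng\|^2\le4\kappa^4\Delta(\pi)$.*

*If $\pi$ is linear, then $(\theta,g,z)$ is jointly Gaussian.*

*Proof.* **Step 1: canceling the plant.** With respect to the measure $\prod_tdy_t\,\pi_t(du_t,dz_{t+1}\mid z_t,y_t)$, the closed-loop law has density proportional to $\exp(-\|\Omega_1s\|^2/2)$. Define

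$$S=(\kappa^2I-\Omega_1^\top\Omega_1)^{1/2},\qquad\theta=Ss+\omega,$$

where $\omega$ is an independent standard Gaussian vector. Since $\|\Omega_1s\|^2+\|Ss\|^2=\kappa^2\|s\|^2$, the joint density with $\theta$ is proportional to

$$e^{-\|\theta\|^2/2}\prod_t\chi_t(\theta,s_t),\qquad\chi_t(\theta,s_t)=\exp\Big(-\frac{\kappa^2}2\|s_t\|^2+(S\theta)_t^\top s_t\Big). \tag{4.1}$$

Set $\psi_T=1$ and

$$\psi_t(\theta,z)=\int\chi_t(\theta,[y;u])\,\psi_{t+1}(\theta,z')\,\pi_t(du,dz'\mid z,y)\,dy .$$

For fixed $\theta$, the factor $\chi_t$ is a bounded function of $u$ times an integrable function of $y$. Thus $\psi_t(\theta,\cdot)$ is positive and bounded.

By (4.1), the law of $(s_t,z_{t+1})$ given $(\theta,a_t,z_t)$ is the measure under this integral at $z=z_t$, divided by $\psi_t(\theta,z_t)$. It does not involve $a_t$, which proves item 1. It also gives $y_t$ a positive conditional density.

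**Step 2: the memory does not grow.** Continue the closed loop from an arbitrary history $s_{<t}$ and an arbitrary state $z_t$. By the same calculation, the resulting density of $\theta$ is

$$\phi_t(\theta,s_{<t})\,\psi_t(\theta,z_t),\qquad\phi_t=\text{const}\cdot e^{(\|\xi_{<t}\|^2-\|\theta\|^2)/2}\prod_{\tau<t}\chi_\tau(\theta,s_\tau). \tag{4.2}$$

This is a probability density for every pair $(s_{<t},z_t)$.

Let $\mu$ be the law of $(a_t,z_t)$, and let $\bar\mu$ be the product of its marginals. Append $\theta$ to both by the kernel (4.2), which leaves their relative entropy unchanged. Let $\mu_\theta$ and $\bar\mu_\theta$ be the conditional laws given $\theta$. The kernel factorizes, so $\bar\mu_\theta$ is a product measure. By the chain rule,

$$\mathsf I(a_t;z_t)=\mathsf{KL}(\mu\,\|\,\bar\mu)\ge\mathbb E\,\mathsf{KL}(\mu_\theta\,\|\,\bar\mu_\theta)\ge\mathsf I(a_t;z_t\mid\theta).$$

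The last step holds because mutual information is the least relative entropy to a product measure. This proves item 2.

**Step 3: whitening.** Let $y_{t,j}$ be the $j$th coordinate of $y_t$, and let $\mathcal G_{t,j}$ be the $\sigma$-field generated by $(\theta,a_t,z_t,y_{t,<j})$. Apply to $y_{t,j}$ its conditional distribution function given $\mathcal G_{t,j}$, followed by the standard Gaussian quantile function. Call the result $g_{t,j}$.

By Step 1, $g_t$ is a function of $(\theta,z_t,y_t)$. Each $g_{t,j}$ is standard Gaussian and independent of $\mathcal G_{t,j}$, which determines $\theta$ and all earlier coordinates of $g$. This proves item 3. For a linear policy, $(\theta,y,z)$ is jointly Gaussian and $g_{t,j}$ is a standardized linear regression residual. This proves the last claim of the lemma.

**Step 4: comparison with the optimal trajectory.** Let $\mathbb P$ be the joint law of $(s,z,\theta)$. Let $\mathbb Q$ be the law obtained by keeping $(s,z)$ and setting $\theta=S\Phi\xi+\omega$ instead. We have $s-\Phi\xi=\Omega^{-1}[0;e]$. Hence (2.1) and $\|S\|_2\le\kappa$ give

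$$\mathbb E\|s-\Phi\xi\|^2\le\kappa^2\Delta(\pi),\qquad\mathsf{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac12\mathbb E\|S(s-\Phi\xi)\|^2\le\tfrac12\kappa^4\Delta(\pi). \tag{4.3}$$

Under $\mathbb Q$, the law of $\xi$ given $\theta$ is Gaussian, with some mean $\bar\xi(\theta)$. Since $\Omega_1\Phi=I$, its precision is

$$I+\Phi^\top S^2\Phi=\kappa^2\Phi^\top\Phi=\kappa^2U^\top U .$$

Define $g'=\kappa U(\xi-\bar\xi(\theta))$ under both laws. Realize the randomness of the policy by seeds independent of $(\xi,\omega)$. Under $\mathbb Q$, the vector $g'$ is standard Gaussian and independent of $\theta$ and the seeds.

Triangularity of $U$ and of the innovation whitening has two consequences. First, $\mathcal G_{t,j}$ is determined by $\theta$, the seeds, and the coordinates of $g'$ before $(t,j)$. So under $\mathbb Q$, the variable $g'_{t,j}$ is standard Gaussian given $\mathcal G_{t,j}$. Second, given $\mathcal G_{t,j}$, the variable $g'_{t,j}$ is an increasing affine function of $y_{t,j}$. So under $\mathbb P$, the pair $(g'_{t,j},g_{t,j})$ is conditionally a monotone coupling.

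Talagrand's inequality and the chain rule now give

$$\mathbb E\|g'-g\|^2\le2\sum_{t,j}\mathbb E\,\mathsf{KL}\big(\mathbb P_{y_{t,j}\mid\mathcal G_{t,j}}\,\big\|\,\mathbb Q_{y_{t,j}\mid\mathcal G_{t,j}}\big)\le2\,\mathsf{KL}(\mathbb P\,\|\,\mathbb Q)\le\kappa^4\Delta(\pi).$$

Finally, with $m(\theta)=\Phi\bar\xi(\theta)$,

$$\kappa(s-m(\theta))-Ng=\kappa(s-\Phi\xi)+N(g'-g).$$

Each term on the right has mean square at most $\kappa^4\Delta(\pi)$. This proves item 4. ∎

**Lemma 2 (Memory lower bound).** *If $\pi$ has memory at most $k$, then $D_k\le4\kappa^4\Delta(\pi)$.*

*Proof.* We may assume that the cost is finite. Take $\theta$ and $g$ from Lemma 1, and define

$$E_t=\mathbb E\operatorname{Cov}(g_{<t}\mid\theta,z_t).$$

Item 3 gives $0\preceq E_t\preceq I$. Let $\mathcal H_t$ be generated by $(\theta,z_t,s_t,z_{t+1})$. The vector $g_t$ is $\mathcal H_t$-measurable, and $g_{<t}$ is a function of $(\theta,a_t)$. By item 1,

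$$\mathbb E\operatorname{Cov}(g_{\le t}\mid\mathcal H_t)=\operatorname{diag}(E_t,0). \tag{4.4}$$

Conditioning only on $(\theta,z_{t+1})$ can only increase the expected covariance. Hence $(E_t)$ is a chain.

The vector $s_t-m_t(\theta)$ is also $\mathcal H_t$-measurable, so (4.4) gives

$$\mathbb E\|\kappa(s_t-m_t(\theta))-(Ng)_t\|^2\ge\operatorname{tr}\big(N_{t,<t}E_tN_{t,<t}^\top\big).$$

By item 4, the objective of (3.1) is at most $4\kappa^4\Delta(\pi)$.

It remains to check the trace constraint. The matrix $I-E_t$ is the covariance of $\mathbb E[g_{<t}\mid\theta,z_t]$. If $\pi$ is linear of dimension at most $k$, joint Gaussianity and item 3 make this vector a linear function of $z_t-\mathbb E[z_t\mid\theta]$. Then $I-E_t$ has rank at most $k$, and so has trace at most $k$.

In the other case, we use that a law with mean $\bar g$ has relative entropy at least $\|\bar g\|^2/2$ from the standard Gaussian. Items 3 and 2, with data processing, yield

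$$\operatorname{tr}(I-E_t)\le2\,\mathsf I(g_{<t};\theta,z_t)=2\,\mathsf I(g_{<t};z_t\mid\theta)\le2\,\mathsf I(a_t;z_t\mid\theta)\le2\,\mathsf I(a_t;z_t)\le k .$$

Thus $(E_t)$ is feasible. ∎

### 4.3 Rounding bound

The next lemma is a linear-algebra tool. It uses an inertia argument of the kind that underlies Hankel-norm approximation (Adamjan et al., 1971; Dewilde and van der Veen, 1998).

**Lemma 3 (Round).** *From any chain $(Y_t)$ one can compute a chain of projectors $F_t\preceq Y_t$ such that $\operatorname{rank}(I-F_t)$ equals the number of eigenvalues of $Y_t$ below $1$.*

*Proof.* Suppose that $F_{t-1}$ has been constructed, and let $F=\operatorname{diag}(F_{t-1},0)$. Then $F\preceq Y_t$. With respect to the range and kernel of $F$, write

$$Y_t-F=\begin{bmatrix}Z_{11}&Z_{12}\\Z_{12}^\top&Z_{22}\end{bmatrix}\succeq0,\qquad Z=Z_{22}-Z_{12}^\top Z_{11}^\dagger Z_{12}\succeq0 .$$

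Positive semidefiniteness puts the range of $Z_{12}$ inside that of $Z_{11}$. Hence, for every symmetric $W$, the matrix $Y_t-\operatorname{diag}(I,W)$ is congruent to $\operatorname{diag}(Z_{11},Z-W)$.

Taking $W=I$ shows that $Y_t$ and $Z$ have equally many eigenvalues below $1$. Now let $W$ project onto the eigenvectors of $Z$ with eigenvalue at least $1$, and set $F_t=\operatorname{diag}(I,W)$. Since $W\preceq Z$, we have $F\preceq F_t\preceq Y_t$, and the rank is as claimed. ∎

### 4.4 Closing the feedback loop

**Lemma 4 (Compression).** *Let $\tilde N$ be a generator with $\delta:=\|\tilde N-N\|_F\le\gamma_0$. Then Algorithm 2 returns a policy of dimension at most $r+k_0$. The error $X=N-\hat N$ satisfies $\|X\|_2\le1/(2\kappa^2)$ and*

$$\Delta(\hat\pi)\le4\kappa^4\|X\|_F^2\le4\kappa^4\rho\big(\sqrt{D_k}+2\delta\big)^2. \tag{4.5}$$

*If the last expression is at most $1/2$, the dimension is at most $r$.*

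*Proof.* **The first chain.** Each eigenvalue of $E_t$ below $1/\rho$ contributes more than $1-1/\rho=k/(r+1)$ to $\operatorname{tr}(I-E_t)\le k$. There are at most $r$ such eigenvalues, so $\operatorname{rank}(I-F_t^{(1)})\le r$.

In every iteration, $F_t\preceq F_t^{(1)}\preceq\rho E_t$. Also, $\sqrt{D_k(\cdot)}$ is $1$-Lipschitz in Frobenius norm, because feasible matrices lie between $0$ and $I$. Therefore

$$\|\tilde N-\hat N\|_F\le\sqrt{\rho D_k(\tilde N)}\le\sqrt\rho\,\big(\sqrt{D_k}+\delta\big). \tag{4.6}$$

This gives the second inequality in (4.5).

**The second chain.** Let $Y_t=2(I+\gamma^{-2}\tilde H_t^\top\tilde H_t)^{-1}$. The leading block of $\tilde H_{t+1}^\top\tilde H_{t+1}$ is at most $\tilde H_t^\top\tilde H_t$. Every positive definite $Z$ with leading block $Z_{11}$ satisfies $Z^{-1}\succeq\operatorname{diag}(Z_{11}^{-1},0)$. Hence $(Y_t)$ is a chain.

By Lemma 3, $\operatorname{rank}(I-F_t^{(2)})$ is the number of singular values of $\tilde H_t$ above $\gamma$. Intersections of nested subspaces are nested, so $(F_t)$ is a chain. Since $\tilde H_tY_t\tilde H_t^\top\preceq2\gamma^2I$, we have $\|H_tF_t\|_2\le\sqrt2\gamma+\delta$.

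The matrix $\tilde N-\hat N$ is within Frobenius distance $\delta$ of the matrix with block rows $N_{t,<t}F_t$. Lemma 5 in the Appendix thus gives

$$\|\tilde N-\hat N\|_2\le\delta+(\sqrt2\gamma+\delta)\log_2(2\ell)+\frac1{8\kappa^2}.$$

For $\gamma\le4\gamma_0$, the right side is at most $8\gamma_0\log_2(2\ell)+1/(8\kappa^2)=3/(8\kappa^2)$. The loop therefore stops at some $\gamma>2\gamma_0$. By Weyl's inequality, $\operatorname{rank}(I-F_t^{(2)})\le k_0$, so the dimension is at most $r+k_0$. At termination, $\|X\|_2\le3/(8\kappa^2)+\delta\le1/(2\kappa^2)$.

If the last expression in (4.5) is at most $1/2$, then (4.6) is at most $1/(\sqrt8\kappa^2)<3/(8\kappa^2)$. The loop then stops at $\gamma=1$, where $F_t^{(2)}=I$ because $\|\tilde H_t\|_2\le1$.

**The cost.** In closed loop, $s=(N-X)g$. By (2.2),

$$U\xi=(I-U\Omega_1X)g,\qquad e=-\Omega_2Xg .$$

Since $\|U\Omega_1X\|_2\le1/2$, the inverse of $I-U\Omega_1X$ has norm at most $2$. By (2.1),

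$$\Delta(\hat\pi)=\big\|\Omega_2X(I-U\Omega_1X)^{-1}U\big\|_F^2\le4\kappa^4\|X\|_F^2 .$$

This proves the first inequality in (4.5). ∎

### 4.5 Proof of Theorem 1

Part (a) is Lemma 2. Part (b) follows from Lemma 4 with $\delta=0$, together with part (a).

For part (c), we may assume $1\le r'\le Td_y$. After each update in (3.2), round every coordinate of the state toward zero to a multiple of $\beta$, and clip it to $[-L,L]$. We take

$$\beta=\frac{\sqrt\eta}{4\kappa^2T^{3/2}\sqrt{r'}}$$

and choose $L$ below. Neither operation increases the norm, so $\|z_t\|\le\|g_{<t}\|$.

The trajectory is now $s=Ng+\zeta$, where $\zeta_t=N_{t,<t}(V_tz_t-g_{<t})$. By (2.2),

$$g=U\xi-U\Omega_1\zeta,\qquad e=\Omega_2\zeta. \tag{4.7}$$

Write $\zeta=-Xg+\zeta'$, where $\zeta'_t=N_{t,<t}V_t(z_t-V_t^\top g_{<t})$. Then

$$g=(I-U\Omega_1X)^{-1}(U\xi-U\Omega_1\zeta'). \tag{4.8}$$

All matrices in these equations are causal.

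**Moderate noise.** Suppose that $\|\xi\|\le\lambda:=(L-1)/(2\kappa)$. If none of $z_1,\dots,z_t$ was clipped, then $\|z_\tau-V_\tau^\top g_{<\tau}\|\le\tau\beta\sqrt{r'}$ for $\tau\le t$. Hence $\|\zeta'_{\le t}\|\le\sqrt\eta/(4\kappa^2)$. By (4.8), $\|g_{\le t}\|\le2\kappa\|\xi\|+1\le L$, so $z_{t+1}$ is not clipped either. By induction, no clipping occurs. Substituting (4.8) into $\zeta$ gives

$$\|e\|\le\kappa\big\|X(I-U\Omega_1X)^{-1}U\xi\big\|+2\kappa\|\zeta'\| .$$

This event contributes at most $8\kappa^4\|X\|_F^2+\eta/2$ to $\mathbb E\|e\|^2$.

**Large noise.** We always have $\|\zeta_t\|\le2\|g_{<t}\|$. Thus (4.7) gives $\|g_{\le t}\|\le\kappa\|\xi\|+2\kappa^2\sqrt T\|g_{<t}\|$, and consequently $\|e\|\le(3\kappa^2\sqrt T)^{T+1}\|\xi\|$. The Gaussian moment generating function gives

$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>\lambda\}\big]\le4e^{-\lambda^2/8}\,\mathbb Ee^{3\|\xi\|^2/8}=4\cdot2^{Td_y}e^{-\lambda^2/8}.$$

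A value of $L$ polynomial in $\kappa,T,d_y,1/\eta$ makes the contribution of this event at most $\eta/2$.

The state uses $O(r'\log(L/\beta))$ bits, and $\|X\|_F^2\le\rho D_k$. This proves part (c). ∎

### 4.6 Proof of Theorem 2

**Estimation of the moments.** Let $d=T(d_y+d_u)$. During exploration, $y=\Gamma\xi+Gu$ with $(\xi,u)$ standard Gaussian. Hence the eigenvalues of $\operatorname{Cov}(s)$, and of every $\operatorname{Cov}(h_t)$, are $\Theta(1)$. Assumption 2 gives the same for $\Lambda$.

We also have $\|M_t\|_2=O(1)$. Indeed, $-(\Lambda_{\ge t,\ge t})^{-1}M_th_t$ is the optimal noiseless input sequence from $\hat x_t$. Its squared norm is $O(\|\hat x_t\|_{P_t}^2)$, which is $O(\|h_t\|^2)$ by the proof of Proposition 1.

Algorithm 1 uses only submatrices of the empirical means of $ss^\top$, $c\,us^\top$ and $c(uu^\top-I)$. The cost is a positive semidefinite Gaussian quadratic form, so $(\mathbb Ec^4)^{1/4}=O(\bar c)$. The error in each entry is therefore a Gaussian polynomial of degree at most four, with $L^2$ norm $O((1+\bar c)/\sqrt n)$.

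Such a polynomial exceeds $\lambda$ times its $L^2$ norm with probability at most $C_1e^{-\sqrt\lambda/C_1}$, for an absolute constant $C_1$ (Janson, 1997, Theorem 6.7). By a union bound, with probability at least $1-p$, all three matrices have Frobenius error

$$O\big(d(1+\bar c)\log^2(d/p)/\sqrt n\big)=O\big(\sqrt{\varepsilon_n/T}\big).$$

**Recovery of the generator.** If $C$ is large enough, then on this event every matrix inverted in computing $\tilde\Pi_t$ has eigenvalues $\Theta(1)$. Proposition 2 and the identity $Z_1^{-1}-Z_2^{-1}=Z_1^{-1}(Z_2-Z_1)Z_2^{-1}$ give $\|\tilde\Pi_t-\Pi_t\|_F=O(\sqrt{\varepsilon_n/T})$ for every $t$.

Form $\tilde\Omega$ from $\Omega$ by replacing $K_t\hat x_t$ with $\tilde\Pi_th_t$ in the definition of $e_t$. Then $\|\tilde\Omega-\Omega\|_F=O(\sqrt{\varepsilon_n})$. The closed-loop response of the learned history-based policy is $\tilde\Phi=\tilde\Omega^{-1}[I;0]$. It satisfies $\Omega_1\tilde\Phi=I$ and $\|\tilde\Phi-\Phi\|_F=O(\sqrt{\varepsilon_n})$. By Lemma 6 in the Appendix,

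$$\delta=\|\tilde N-N\|_F=O(\sqrt{\varepsilon_n}).$$

**Performance of the compressed policy.** Since $\ell<2T$, the condition on $n$ ensures that $\delta\le\gamma_0$. Lemmas 4 and 2 give

$$\Delta(\hat\pi)\le4\kappa^4\rho\,(2D_k+8\delta^2)\le\rho\,\big(32\kappa^8\Delta_k+C\varepsilon_n\big).$$

Both bounds on the dimension follow from Lemma 4. ∎

## 5 Concluding remarks

We showed that one convex program describes the value of memory in LQG control, for nonlinear as well as linear policies. A linear recursive representation nearly attains this value. For stable systems, it can be learned from one scalar cost per episode, even when it is far smaller than the true state.

Several gaps remain. The approximation factor grows as $\kappa^8$, and we have not optimized the polynomial in the sample size. The bounds on bits differ by a logarithm. When the total suboptimality is large and the budget is below $k_0$, the program need not be tight, and we do not know whether another efficient method can approximate $\Delta_k$ with dimension $O(k)$. Finally, our policies are time-varying, so a time-invariant version for infinite horizons is a natural next question.

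## Appendix

The first lemma adapts the dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 5.** *Let $(F_t)$ be a chain of projectors with $\|H_tF_t\|_2\le\gamma$ for all $t$. Let $X$ have block rows $[N_{t,<t}F_t,\ 0]$. Then $\|X\|_2\le\gamma\log_2(2\ell)+1/(8\kappa^2)$.*

*Proof.* Pad each $F_t$ with zeros to size $Td_y$. The differences $W_i=F_{i+1}-F_i$ are mutually orthogonal projectors. If $Z_t$ projects onto block row $t$, then

$$X=\sum_{0\le i<t<T}Z_tNW_i .$$

Consider a rectangle of pairs $(i,t)$ that all satisfy $i<\tau\le t$ for one $\tau$. Its sum has norm at most $\|H_\tau F_\tau\|_2\le\gamma$. The same bound holds for a union of such rectangles with disjoint $i$-sets and disjoint $t$-sets, because their row spaces and column spaces are orthogonal.

Divide time into consecutive intervals of length $\ell$. By repeated halving, the pairs within one interval form $\log_2\ell$ such unions. The pairs in adjacent intervals form one more.

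Every remaining pair has $j:=t-i-1\ge\ell$. For fixed $j$, the terms again have orthogonal row spaces and column spaces. Since $W_{t-j-1}$ is supported on times before $t-j$, their sum has norm at most $\max_t\|N_{t,<t-j}\|_2$. Summing over $j$ and using the definition of $\ell$ completes the proof. ∎

The second lemma is a standard perturbation bound for QR factorizations (Sun, 1991).

**Lemma 6.** *Let $\Omega_1\tilde\Phi=I$, and write $\tilde\Phi=\tilde N\tilde U$ with $\tilde N^\top\tilde N=I$ and $\tilde U$ triangular. Then $\|\tilde N-N\|_F\le\sqrt2\,\kappa\|\tilde\Phi-\Phi\|_F$.*

*Proof.* Every matrix on the segment from $\Phi$ to $\tilde\Phi$ has left inverse $\Omega_1$. Its factors $N,U$ therefore vary smoothly along the segment, with $\|U^{-1}\|_2\le\kappa$. Differentiating gives

$$Z:=\dot\Phi U^{-1}=\dot N+N\dot UU^{-1}.$$

Thus $(I-NN^\top)\dot N=(I-NN^\top)Z$. The matrix $N^\top\dot N$ is skew-symmetric, and it has the same strictly upper triangular part as $N^\top Z$. Hence $\|\dot N\|_F\le\sqrt2\|Z\|_F\le\sqrt2\,\kappa\|\dot\Phi\|_F$. Integrating along the segment proves the claim. ∎

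**An additive term in Theorem 1(b) is necessary.** Take $d_x=d_y=d_u=d$, an even horizon $T$, and $A_t=2I$. Let all costs and covariances be the identity. At even times let $(B_t,C_t)=(0,I)$, and at odd times let $(B_t,C_t)=(I,0)$.

This system consists of $d$ copies of one scalar problem that is controllable and observable within two steps. Its Riccati solutions are bounded above and below, so the filter and the regulator are uniformly exponentially stable. Hence $\kappa=O(1)$ and $J(\pi^*)=O(Td)$. Also, $D_0\le\|N\|_F^2=Td$.

Under a linear policy of dimension $r$, each effective input depends on $x_0$ only through $z_t$. The coefficient of $x_0$ in $x_T$ is therefore $2^TI$ plus a matrix of rank at most $rT/2$. If $r\le d/T$, this gives $J(\pi)\ge4^Td/2$. Thus, for any fixed factor, there is a $T$ such that approaching $D_0$ within that factor requires dimension greater than $d/T$, even though $k=0$.
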